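# STARS: Learning low-congestion rewriting sources from positive examples

Claude

*Autonomous unpublished manuscript*

**Abstract** A learner of string-rewriting systems must decide whether two substrings can replace each other. Random positive examples seem to say little about this, because long contexts almost never repeat. We show that the decision can be made efficiently when all the candidate rules are tested together, under a condition on derivations. Consider a distribution on strings of length at most $n$. Suppose that its strings can be rewritten to a common string by $m$ substitutions that preserve the distribution of contexts, and that no string is visited on the way more than $\kappa$ times as often as it is drawn. Our algorithm, STARS, learns every such distribution in total variation, in time polynomial in $n$, $m$ and the *congestion* $\kappa$. It uses no queries and no negative examples. It assumes neither confluence, nor termination, nor a margin between context distributions. The result applies to the language of any rewriting system sampled uniformly within each length, in time polynomial in its congestion. We bound the congestion of several families, including languages that are not context-free. If parity with noise is hard, $\kappa$ cannot be replaced by $\log\kappa$.

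**Keywords** Grammatical inference · Rewriting systems · Positive examples · Markov chains

## 1. Introduction

Many algorithms in grammatical inference rest on an idea of Harris (1954): two substrings that occur in the same contexts should be interchangeable. With random examples, this means testing whether two distributions of contexts are equal. There are exponentially many contexts, and such a test needs exponentially many examples in general (Batu et al., 2013).

One line of research avoids the difficulty by assuming a margin: distributions that differ must differ noticeably on a single suffix or context. This gives polynomial algorithms for probabilistic automata (Clark & Thollard, 2004), and for unambiguous NTS grammars and their extensions (Clark, 2006; Luque & Infante-Lopez, 2010). A second line gives consistent estimators for restricted context-free and multiple context-free grammars, with asymptotic guarantees (Clark & Fijalkow, 2020; Clark, 2021). Outside grammatical inference, mixing properties of Markov chains have been used to turn local estimates into global ones (Koehler, Heckett, & Risteski, 2023; Koehler, Lee, & Vuong, 2024). That approach first fits the local conditional probabilities within a given model. For an unknown language no such model is available, since the legality of a local change may depend on the whole string.

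Eyraud, de la Higuera, and Janodet (2007) proposed to represent languages by delimited string-rewriting systems. Their algorithm LARS identifies a subclass of these, the closed systems, from characteristic samples that may be exponentially large. It rejects a rule when the rule merges a positive example with a negative one. They report that it failed on competition data, where such pairs were missing. They point out that an evidence-driven method would need a statistical decision, and leave this open.

In this paper we give such a decision, using positive examples only. To see the idea, let the examples be random strings with as many $a$'s as $b$'s. Exchanging $ab$ with $ba$ is correct, and exchanging $ab$ with $aa$ is not. Now rewrite the examples at random with all the candidate rules, in both directions and at suitable rates. If every rule is correct, the distribution does not change. In particular, the empty string keeps its frequency. If a frequency does change, a telescoping sum points to a rule that is certainly wrong.

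Our main result (Theorem 3) is the converse. Suppose that the correct rules connect the source with congestion $\kappa$. Then polynomially many tests of this kind suffice: once they are passed, every surviving rule is nearly correct, and random rewriting both generates and evaluates the unknown distribution. We obtain three consequences.

- The language of any rewriting system, sampled uniformly within each length, can be approximately recognized after time polynomial in its congestion. The error is small relative to the size of the language, however sparse it is.
- If random rewriting with context-preserving substitutions, started from a string $e$, reaches its equilibrium $D$ in $\tau$ steps, then $D$ can be learned in time polynomial in $\tau$ and $1/D(e)$.
- Stochastic systems of fixed width, with non-overlapping left-hand sides, non-overlapping right-hand sides and inverse-polynomial stopping probabilities, can be learned in quasi-polynomial time. The time is polynomial if strings have boundedly many expandable sites. Even with one site, the language need not be context-free.

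To our knowledge, no earlier algorithm has a polynomial guarantee for general rewriting systems from random positive examples. Several of our tools are classical. The walk is that of Metropolis et al. (1953), and congestion comes from the analysis of mixing times (Sinclair, 1992). Our test statistics are Stein discrepancies (Gorham & Mackey, 2015), and our evaluator uses path weights as in Neal (2001). Liu et al. (2024) show that a reversible chain is nearly in detailed balance at a random time. Our chain need not be reversible, because it contains wrong rules, so we use entropy production (Schnakenberg, 1976) and control it by a test on the data.

Section 2 fixes the learning model. Sections 3 and 4 define the sources and study their congestion. The algorithm is given in Section 5 and proved correct in Section 6. Section 7 gives examples and a limitation.

## 2. Learning distributions over strings

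Let $\Sigma$ be a finite alphabet and $\lambda$ the empty string. Fix $n\ge1$ and let $\Omega=\Sigma^{\le n}$. A *source* is a probability distribution $D$ on $\Omega$, and *examples* are drawn independently from it.

For distributions $\rho,\rho'$ and a function $\varphi$, we write $\rho\varphi=\sum_w\rho(w)\varphi(w)$ and $\|\rho-\rho'\|=\sum_w|\rho(w)-\rho'(w)|$. A Markov kernel $K$ acts on distributions by $\rho\mapsto\rho K$ and on functions by $\varphi\mapsto K\varphi$. Entropy $H$ and relative entropy $\mathrm{KL}$ use natural logarithms. Every distribution on $\Omega$ has entropy at most $h=n\ln(|\Sigma|+1)$. We use the joint convexity of $\mathrm{KL}$, and Pinsker's inequality $\|\rho-\rho'\|^2\le2\,\mathrm{KL}(\rho\,\|\,\rho')$. Algorithms may toss coins of rational bias.

**Definition 1.** An algorithm *learns $D$ to accuracy $\varepsilon$* if it returns two randomized procedures:

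1. a *generator*, whose output has a distribution $G$ with $\|G-D\|\le\varepsilon$;
2. an *evaluator*, which on input $w$ returns a number $Z(w)$, with $\sum_{w\in\Omega}\mathbb E\,|Z(w)-D(w)|\le\varepsilon$.

Our time bounds cover the learner and both procedures.

Generators and evaluators come from Kearns et al. (1994). The sum in item 2 includes the strings of probability zero, so the evaluator cannot overgeneralize.

## 3. Defining sources with string-rewriting systems

We recall the formalism of Eyraud et al. (2007). Two extra symbols \$ and £ mark the ends of a string. A *delimited string-rewriting system* (DSRS) $\mathcal R$ is a finite set of rules $l\vdash r$. The two sides of a rule are strings over $\Sigma$, possibly both preceded by \$ and possibly both followed by £. The rule rewrites $ulv$ into $urv$.

For $e\in\Sigma^*$, let $[e]_{\mathcal R}$ be the set of strings $w$ such that $\$w\pounds$ can be turned into $\$e\pounds$ by using the rules in either direction. If $\mathcal R$ is Church-Rosser and $\$e\pounds$ is irreducible, this is the set $\mathcal L(\mathcal R,e)$ of strings that reduce to $e$. This covers the hybrid almost nonoverlapping (ANo) systems of Eyraud et al.

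Our learner works with rules tied to a position.

**Definition 2 (Move).** For $i+|x|+j\le n$, the *slot* $[i,x,j]$ denotes the set $\Sigma^ix\Sigma^j$. A *move* $\sigma$ is a pair of slots $A_\sigma=[i,l,j]$ and $B_\sigma=[i,r,j]$ with $l\ne r$; the order of the pair is immaterial. It acts on $\Omega$ by exchanging $ulv$ and $urv$ for all $u\in\Sigma^i$ and $v\in\Sigma^j$, and it fixes all other strings.

The two slots of a move are disjoint, and $\sigma\sigma w=w$.

**Definition 3 (Exact move).** The *weight* of $\sigma$ is $\min(D(A_\sigma),D(B_\sigma))$. If the weight is positive, the *defect* of $\sigma$ is its weight multiplied by
$$\sum_{u\in\Sigma^i,\,v\in\Sigma^j}\left|\frac{D(ulv)}{D(A_\sigma)}-\frac{D(urv)}{D(B_\sigma)}\right|.$$
A move is *exact* if it has positive weight and zero defect.

For a move of positive weight, put $a^*_\sigma(w)=\min(1,D(B_\sigma)/D(A_\sigma))$ on $A_\sigma$, symmetrically on $B_\sigma$, and $0$ elsewhere. The defect then equals
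$$\sum_{w\in A_\sigma}\big|D(w)a_\sigma^*(w)-D(\sigma w)a_\sigma^*(\sigma w)\big|.\tag{1}$$
If $\sigma$ is exact and $w$ lies in one of its slots, then
$$D(w)a^*_\sigma(w)=D(\sigma w)a^*_\sigma(\sigma w)=\min(D(w),D(\sigma w)).\tag{2}$$

*Example.* Say that $D$ is *uniform by length* on $L$ if it vanishes outside $L$ and gives equal probabilities to strings of $L$ of equal length. The distribution of the lengths is arbitrary. Let $L=[e]_{\mathcal R}$. Each rule gives at most $(n+1)^2$ moves, where \$ forces $i=0$ and £ forces $j=0$. These moves preserve membership in $L$, so all those of positive weight are exact.

## 4. On the congestion of a source

### 4.1. Routes

A rewriting system has no hidden symbols. It can still hide a computation in intermediate strings that are almost never drawn. The next definition measures this.

**Definition 4 (Routable source).** Let $m,\kappa\ge1$. A source $D$ is *$(m,\kappa,\xi)$-routable* if there are a string $e$ and a set of at most $m$ exact moves with the following property. To a string $w$ drawn from $D$ one can assign, possibly at random, either a failure or a *route* from $w$ to $e$ made of these moves, so that

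1. the probability of failure is at most $\xi$;
2. every $x\in\Omega$ lies on the route with probability at most $\kappa D(x)$.

We call $\kappa$ the *congestion*.

The learner knows neither $e$, nor the moves, nor the routes, and the routes need not be efficiently computable. For a Church-Rosser system, any reduction strategy may be used to bound $\kappa$. Rapid mixing also gives a bound.

**Proposition 1.** *Let $K$ be a Markov kernel that leaves $D$ invariant, and whose steps either stay in place or apply one of $m$ exact moves. If $D(e)>0$ and $\|K^\tau(e,\cdot)-D\|\le2\xi$, then $D$ is $(m,(\tau+1)/D(e),\xi)$-routable.*

**Proof:** Couple a string $w$ drawn from $D$ with a run of $\tau$ steps from $e$, so that the run ends at $w$ with probability at least $1-\xi$. In that case, take the reversed run as the route. Invariance gives $D(e)K^t(e,x)\le D(x)$ for every $t$. Summing over $t\le\tau$ gives the congestion. □

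### 4.2. Stochastic systems

We now bound the congestion of a class of sources defined by syntactic conditions.

**Definition 5 (Stochastic DSRS).** Let $\mathcal R$ be a length-reducing DSRS with distinct left-hand sides and nonempty right-hand sides, and let $\$e\pounds$ be irreducible. An occurrence of a right-hand side is called a *site*. We require that, in every string, distinct occurrences of left-hand sides are disjoint and distinct sites are disjoint.

Each rule has a probability $\pi(l\vdash r)>0$. Each right-hand side has a *stopping probability* $q(r)=1-\sum_l\pi(l\vdash r)>0$. The *width* is the greatest length of $\$e\pounds$ or of a left-hand side.

Such a system generates strings as follows. Start from $\$e\pounds$ and take the leftmost site $r$ that is not yet stopped. Either stop it, with probability $q(r)$, or expand it into $l$, with probability $\pi(l\vdash r)$. Repeat until all sites are stopped. Let $P(w)$ be the probability of obtaining $\$w\pounds$. For $n\ge|e|$, the *source of the system* is $P$ conditioned on $\Omega$. A site may be made of symbols produced by different expansions, so this process is context-sensitive.

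The following lemma adapts the evaluation order of Sethi and Ullman (1970). A node is *ready* if it is not yet listed and all its predecessors are.

**Lemma 1.** *Consider an acyclic graph with $N\ge1$ nodes, at most $d$ initial nodes, and out-degree at most $d$. It has a topological order in which at most $1+(d-1)\log_2N$ nodes are ready at any time.*

**Proof:** We use induction on $N$. If there is one initial node, list it. What remains has at most $d$ initial nodes.

Otherwise, attach to each initial node the set of nodes that can be reached from it and from no other initial node. These sets are disjoint and closed under predecessors, and one of them has at most $N/2$ nodes. List that set first, by induction. Meanwhile the only other ready nodes are the other initial nodes, so at most $(d-1)+1+(d-1)\log_2(N/2)$ nodes are ready. Then list the rest by induction. □

**Theorem 1.** *Consider a stochastic DSRS of width $d$ whose stopping probabilities are at least $\mu$. Let $k$ be either $1+(d-1)\log_2n$ or a bound on the number of sites in a string of its language. Then its source is $(m,\kappa,0)$-routable with*
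$$m=|\mathcal R|(n+1)^2|\Sigma|^{2d},\qquad\kappa=\big((n+3)/\mu\big)^k.$$

**Proof:** Distinct reduction steps commute, so $\mathcal R$ is Church-Rosser. Let $L=\mathcal L(\mathcal R,e)$.

*Derivations.* In a sequence of expansions, name the symbols of $\$e\pounds$ by their positions. Name a step by its rule and the names of the symbols it consumes. Name each symbol it produces by that step and a position in $l$. Exchanging two consecutive steps at disjoint sites changes no name.

All the sequences that produce a given $w\in L$ have the same steps and name the symbols of $w$ in the same way. This follows by induction on $|w|$. If two sequences end by producing the same occurrence of a left-hand side, undo that step. Otherwise the two occurrences are disjoint, and undoing both gives a string of $L$. By induction we may assume that both sequences reach this string in the same way, and they then differ by one exchange.

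Draw an arc from a step to each step that consumes one of its symbols. For $|w|\le n$, this graph has at most $n$ nodes, at most $d$ initial nodes, and out-degree at most $d$. Consecutive steps with no arc between them can be exchanged, so every topological order produces $w$.

*Probabilities.* Since sites are disjoint, a site of an intermediate string either is consumed by a ready step or survives in $w$. Hence exactly one run of the generating process yields $w$, and
$$P(w)=\prod_{\text{steps of }w}\pi\ \prod_{\text{sites of }w}q.$$
For a rule $l\vdash r$, the strings $ulv$ and $urv$ are both in the language or both outside it. In the first case, the ratio of their probabilities depends only on the rule and on the sites that meet $l$. Fixing the position and $d$ neighbouring letters on each side (fewer near an end) therefore gives an exact move. There are at most $m$ such moves.

*Routes.* Order the steps of $w$ by Lemma 1, and route $w$ by undoing them. Fix a string $x$ and a set $U$ of its sites. Suppose that the route of $w$ meets $x$ when the sites of the ready steps are exactly $U$. Then $P(w)$ is the product of
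$$\prod_{\text{steps of }x}\pi\ \prod_{\text{sites of }x\text{ outside }U}q\ \le\ P(x)\,\mu^{-|U|}$$
and the probability of obtaining $w$ from $x$ when the sites outside $U$ are already stopped. These last probabilities sum to at most $1$. We have $|U|\le k$, so there are at most $(n+3)^k$ choices of $U$. The strings whose routes meet $x$ thus have total probability at most $\kappa P(x)$. Routes stay in $\Omega$, and conditioning divides both sides by the same number. □

## 5. Algorithm

STARS (Statistical Testing Algorithm for Rewriting Systems) receives $\Sigma,n,m,\kappa$ and $\varepsilon,\delta\in(0,1)$. It sets, in this order,
$$\xi=\frac{\varepsilon^2}{100},\qquad\beta=\frac{\xi}{2m\kappa},\qquad C=\ln\frac1\beta,\qquad M=\Big\lceil\frac{(n+1)^2}{\beta^2}\Big\rceil,\qquad s=\Big\lceil\frac{\kappa^2M^2}{\xi^2\beta}\Big\rceil,$$
$$\theta=\frac{\xi\beta^2}{16s},\qquad T=\Big\lceil\frac{16(h+1)M^2}{\theta^2}\Big\rceil,\qquad\eta=\frac{\theta^2}{32\,CTM^2}.$$
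These values satisfy
$$\kappa\theta\le\kappa\theta/\beta\le\xi/32,\qquad T\eta\le\theta,\qquad M\eta\le\theta.\tag{3}$$

The algorithm keeps empirical frequencies $p(A)\ge\beta$ for some slots, a set $X$ of frequent strings, and a set $\mathcal H$ of at most $M$ moves between these slots. For $\sigma\in\mathcal H$ and $w\in A_\sigma$, define the *gain* and the *acceptance probability*
$$\gamma_\sigma(w)=\ln\frac{p(B_\sigma)}{p(A_\sigma)},\qquad a_\sigma(w)=\min\big(1,\exp\gamma_\sigma(w)\big).$$
Define them symmetrically on $B_\sigma$, and let both be $0$ elsewhere. Then $|\gamma_\sigma|\le C$, and on the two slots
$$a_\sigma(w)/a_\sigma(\sigma w)=\exp\gamma_\sigma(w).\tag{4}$$

From a string $w$, the *walk* $K$ applies each $\sigma\in\mathcal H$ with probability $a_\sigma(w)/2M$, and is idle otherwise. Its *drift* is the expected gain of a step:
$$b(w)=\frac1{2M}\sum_{\sigma\in\mathcal H}a_\sigma(w)\gamma_\sigma(w).$$
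The *test functions* are $b/C$ and the indicators $\mathbf 1_x$ for $x\in X$. They are bounded by $1$ in absolute value. For a test function $\varphi$, let
$$\Delta(\sigma,t,\varphi)=\sum_wD(w)\,a_\sigma(w)\big[(K^t\varphi)(\sigma w)-(K^t\varphi)(w)\big].$$
This is the average effect of applying $\sigma$ to an example, as seen $t$ steps later. To estimate it, draw $w$ and run the walk from $w$ and from $\sigma w$.

**Algorithm 1: STARS**

1. Draw a sample and list the slots that contain one of its strings. On a second sample, compute the frequency $p(A)$ of each listed slot, to accuracy $\beta\eta/10$. Call $A$ *frequent* if $p(A)\ge\beta$.
2. Let $\mathcal H$ be the set of all moves between frequent slots. Let $X$ be the set of strings $x$ such that $[0,x,0]$ is frequent, and write $p(x)$ for the frequency of this slot. Give up if $X$ is empty.
3. For the current walk, estimate $\Delta(\sigma,t,\varphi)$ to accuracy $\eta$ on fresh examples, for all $\sigma\in\mathcal H$, all $0\le t<T$ and all test functions $\varphi$. Remove each move that has an estimate of absolute value greater than $3\eta$. Repeat this step until no move is removed.
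4. For each $x\in X$, estimate $K^{2s}(x,x)$ to accuracy $\eta$ and divide the estimate by $p(x)$. Let $x_0$ be a string with the smallest quotient.
5. Return $\mathcal H$, $p$ and $x_0$.

The *generator* runs $s$ steps of the walk from $x_0$.

On input $w$, the *evaluator* averages $N=\lceil4/(\beta\xi)\rceil$ independent trials. A trial runs $s$ steps from $w$. Its value is $\exp(-\Gamma)$ if it ends at $x_0$ with total gain $\Gamma$, and $0$ if it ends elsewhere.

Call an execution *accurate* if Step 1 lists every slot of probability at least $2\beta$ and every estimate has its stated accuracy.

**Theorem 2.** *For every source, STARS, its generator and its evaluator run in time polynomial in $n$, $\log|\Sigma|$, $m$, $\kappa$, $1/\varepsilon$ and $\log(1/\delta)$. The execution is accurate with probability at least $1-\delta$. In an accurate execution, every exact move of weight at least $2\beta$ enters $\mathcal H$ and is never removed.*

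**Proof:** The slots with given $i$ and $j$ are disjoint. So there are at most $(n+1)^2/2\beta$ slots of probability at least $2\beta$, and a polynomial sample meets them all with probability at least $1-\delta/2$. For the same reason, $|X|\le1/\beta$ and $|\mathcal H|\le M$. Step 3 is therefore executed at most $M+1$ times.

Each quantity to be estimated is the mean of a variable in $[-2,2]$ that can be simulated in polynomial time, with logarithms computed to the required precision. Hoeffding's inequality and a union bound give the claims on time and accuracy.

In an accurate execution, every frequent slot satisfies $|\ln(p(A)/D(A))|\le\eta/2$. Since $y\mapsto\min(1,\exp y)$ is $1$-Lipschitz,
$$|a_\sigma(w)-a^*_\sigma(w)|\le\eta.\tag{5}$$
A move of weight at least $2\beta$ has two frequent slots, so it enters $\mathcal H$. Suppose that it is exact. If $a_\sigma$ is replaced by $a^*_\sigma$ in $\Delta$, the terms of $w$ and $\sigma w$ cancel by (2). Hence $|\Delta|\le2\eta$, whatever the other moves in $\mathcal H$ are. No estimate for this move exceeds $3\eta$. □

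## 6. Learning routable sources

### 6.1. The main result

**Theorem 3.** *Let $D$ be $(m,\kappa,\varepsilon^2/100)$-routable. With probability at least $1-\delta$, and within the polynomial time of Theorem 2, STARS learns $D$ to accuracy $\varepsilon$. Moreover, $\mathcal H$ then contains every exact move of weight at least $\varepsilon$, and no move of defect greater than $\varepsilon$.*

Fix an accurate execution, and let $\mathcal H$ and $K$ have their final values. Every route contains $e$, so $D(e)\ge(1-\xi)/\kappa\ge2\beta$ and $e\in X$.

An *edge* is a pair $(\sigma,w)$ with $\sigma\in\mathcal H$ and $w\in A_\sigma$. It joins $w$ and $\sigma w$. The *imbalance* of a distribution $\rho$ is
$$I(\rho)=\sum_{\text{edges }(\sigma,w)}\big|\rho(w)a_\sigma(w)-\rho(\sigma w)a_\sigma(\sigma w)\big|.$$
Let $D_t=DK^t$ and $\nu=\frac1T\sum_{t<T}D_t$. Thus $\nu$ is the distribution of an example after a random amount of rewriting.

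The proof goes as follows. The drift test makes $\nu$ nearly balanced. Along the routes, a balanced distribution is proportional to $D$. The test of $\mathbf 1_e$ shows that the factor of proportionality is close to $1$, which leaves almost no mass for anything else.

**Lemma 2.** *We have $I(\nu)\le\theta$. For every $x\in X$,*
$$|\nu(x)-D(x)|\le\theta,\qquad|\nu(x)-p(x)|\le\xi\,p(x),\qquad\nu(x)\ge\beta/2.$$

**Proof:** No move was removed in the last round, so $|\Delta|\le4\eta$ throughout. For every test function $\varphi$ and every $t<T$,
$$|D_{t+1}\varphi-D_t\varphi|=|(DK-D)(K^t\varphi)|=\Big|\frac1{2M}\sum_{\sigma\in\mathcal H}\Delta(\sigma,t,\varphi)\Big|\le2\eta.$$
Hence $|\nu\varphi-D\varphi|\le T\eta$. Taking $\varphi=\mathbf 1_x$ gives $|\nu(x)-D(x)|\le\theta$. Then $|\nu(x)-p(x)|\le2\theta\le\xi\beta$ by (3), and the other two claims on $x$ follow.

Next we bound the drift. Under $a^*_\sigma$, the mass of $D$ sent from $A_\sigma$ to $B_\sigma$ equals the mass sent back, and the gains are opposite. So (5) gives $|Db|\le C\eta/2$. Taking $\varphi=b/C$, we get $\nu b\le2CT\eta$.

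Let a *label* $\ell$ be a move of $\mathcal H$ or the idle step, which acts as the identity. Let $k(w,\ell)$ be the probability that the walk performs $\ell$ at $w$. Put
$$J_t(w,\ell)=D_t(w)\,k(w,\ell),\qquad J'_t(w,\ell)=D_{t+1}(\ell w)\,k(\ell w,\ell).$$
The map $(w,\ell)\mapsto(\ell w,\ell)$ is a bijection, so both are probability distributions. Moreover, $J'_t$ is positive wherever $J_t$ is. Under $J_t$, the strings $w$ and $\ell w$ have distributions $D_t$ and $D_{t+1}$. By (4),
$$\mathrm{KL}(J_t\,\|\,J'_t)=H(D_{t+1})-H(D_t)+D_tb.$$
Let $J$ and $J'$ be the averages over $t<T$. By convexity,
$$\mathrm{KL}(J\,\|\,J')\le\frac hT+\nu b\le\frac{\theta^2}{8M^2}.$$
Pinsker's inequality gives $\|J-J'\|\le\theta/2M$.

We have $J(w,\ell)=\nu(w)k(w,\ell)$ and $J'(w,\ell)=(\nu K)(\ell w)\,k(\ell w,\ell)$. Replacing $\nu K$ by $\nu$ changes $J'$ by $\|\nu K-\nu\|\le2/T\le\theta/2M$. After this replacement the distance to $J$ is exactly $I(\nu)/M$, because each edge is counted twice with the factor $1/2M$. Hence $I(\nu)\le\theta$. □

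Let $D^\circ(w)$ be the probability that $w$ is drawn and receives a route whose moves all belong to $\mathcal H$. Clearly $D^\circ\le D$.

**Lemma 3.** *The total mass of $D^\circ$ is at least $1-2\xi$. For every distribution $\rho$ on $\Omega$,*
$$\sum_{w:\,D(w)>0}D^\circ(w)\left|\frac{\rho(w)}{D(w)}-\frac{\rho(e)}{D(e)}\right|\le\kappa\,\big(I(\rho)+\theta\big).$$

**Proof:** By Theorem 2, an exact move outside $\mathcal H$ has weight less than $2\beta$. A route that uses it meets its lighter slot, which has probability at most $2\kappa\beta$. The routes use at most $m$ moves, and $2m\kappa\beta=\xi$. This proves the first claim.

Let $g=\rho/D$ on the support of $D$, which contains the routes. The difference $|g(w)-g(e)|$ is at most the sum of $|g(x)-g(\sigma x)|$ over the distinct edges $(\sigma,x)$ of the route of $w$. Such an edge is used with probability at most $\kappa\min(D(x),D(\sigma x))$. Its move is exact, so (2) gives
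$$\min(D(x),D(\sigma x))\,|g(x)-g(\sigma x)|=\big|\rho(x)a^*_\sigma(x)-\rho(\sigma x)a^*_\sigma(\sigma x)\big|.$$
By (5), the sum of the right-hand sides over the edges is at most $I(\rho)+M\eta\le I(\rho)+\theta$. □

**Lemma 4.** $\|\nu-D\|\le6\xi$.

**Proof:** Let $g=\nu/D$ on the support of $D$. By Lemma 2 and (3), $g(e)\ge1-\theta/2\beta\ge1-\xi/2$. Lemmas 2 and 3 give
$$\sum_w\min(\nu(w),D(w))\ge\sum_wD^\circ(w)\min(g(w),1)\ge(1-2\xi)(1-\xi/2)-2\kappa\theta\ge1-3\xi.$$
The left-hand side equals $1-\|\nu-D\|/2$. □

It remains to start the walk from one string instead of from an example. We compare $K$ with a reversible walk, used only in the analysis. Put
$$c_\sigma(w)=\min\big(\nu(w)a_\sigma(w),\ \nu(\sigma w)a_\sigma(\sigma w)\big).$$
On the support of $\nu$, let $\tilde K$ be defined like $K$, with acceptance probabilities $c_\sigma(w)/\nu(w)\le a_\sigma(w)$. This walk is reversible with respect to $\nu$, and it is idle with probability at least $1/2$. It is therefore self-adjoint on $L^2(\nu)$, with spectrum in $[0,1]$.

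Couple the two walks so that they separate only when $K$ accepts a move that $\tilde K$ refuses. Since $\nu$ is stationary for $\tilde K$,
$$\Pr[\text{the walks, started from }\nu,\text{ separate within }t\text{ steps}]\le t\,I(\nu)/2M\le t\theta.\tag{6}$$
Started from $x\in X$, they separate within $2s$ steps with probability at most
$$2s\theta/\nu(x)\le\xi\beta/4\le\xi\,\nu(x)/2.\tag{7}$$

**Lemma 5.** *The distribution $G=K^s(x_0,\cdot)$ satisfies $\|G-D\|\le4\sqrt\xi$.*

**Proof:** For $x\in X$, let $\chi(x)=\tilde K^{2s}(x,x)/\nu(x)$. Reversibility and the Cauchy–Schwarz inequality give
$$\chi(x)=\sum_w\frac{\tilde K^s(x,w)^2}{\nu(w)}\ge1+\|\tilde K^s(x,\cdot)-\nu\|^2.\tag{8}$$

We first bound $\chi(e)$. Let $\rho=\tilde K^{2s}(e,\cdot)$ and $f=\rho/\nu$, with $f=0$ outside the support of $\nu$. Then $f=\tilde K^{2s}f_0$, where $f_0=\mathbf 1_e/\nu(e)$. Hence $0\le f\le2/\beta$, and also $\langle f_0,f_0\rangle_\nu\le2/\beta$. Since $(1-y)y^{4s}\le1/4s$ on $[0,1]$, the spectral theorem gives
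$$\frac1{2M}\sum_{\text{edges}}c_\sigma(w)\big(f(w)-f(\sigma w)\big)^2=\langle f,f-\tilde Kf\rangle_\nu\le\frac1{\beta s}.$$
The sum of $c_\sigma(w)$ over the edges is at most $M/2$. By Cauchy–Schwarz,
$$\sum_{\text{edges}}c_\sigma(w)\,|f(w)-f(\sigma w)|\le\frac M{\sqrt{\beta s}}\le\frac\xi\kappa.$$
On each edge, one of $\nu(w)a_\sigma(w)$ and $\nu(\sigma w)a_\sigma(\sigma w)$ equals $c_\sigma(w)$. The other exceeds it by the term of that edge in $I(\nu)$. Therefore $I(\rho)\le\xi/\kappa+2\theta/\beta$. Lemma 3 and (3) now give
$$(1-2\xi)\frac{\rho(e)}{D(e)}\le1+\kappa\big(I(\rho)+\theta\big)\le1+2\xi.$$
As $\nu(e)\ge(1-\xi/2)D(e)$ and $\xi\le1/100$, we obtain $\chi(e)\le1+5\xi$.

By (7) and (3), the estimate made in Step 4 is within $\xi\nu(x)$ of $\tilde K^{2s}(x,x)$. By (8), this last number is at least $\nu(x)$. With Lemma 2, the quotient computed for $x$ therefore lies between $(1-\xi)^2\chi(x)$ and $(1+\xi)^2\chi(x)$. Since $e\in X$,
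$$\chi(x_0)\le(1+5\xi)\Big(\frac{1+\xi}{1-\xi}\Big)^2\le1+10\xi.$$
By (7), (8) and Lemma 4, $\|G-D\|\le\xi+\sqrt{10\xi}+6\xi\le4\sqrt\xi$. □

**Lemma 6.** $\sum_w\mathbb E\,|Z(w)-G(w)|\le\sqrt\xi+2\xi$.

**Proof:** A *trajectory* $\omega$ is a starting string followed by $s$ labels. Let $\Pr(\omega)$ be its probability under $K$ given its start, let $\Gamma(\omega)$ be its total gain, and let $\bar\omega$ be its reversal. By (4),
$$\Pr(\omega)\exp(-\Gamma(\omega))=\Pr(\bar\omega).$$
So a trial $Y_w$ of the evaluator on input $w$ has mean $K^s(x_0,w)=G(w)$. Write $Y_w=Y'_w+Y''_w$, where $Y'_w=Y_w$ if $Y_w\le2\nu(w)/\nu(x_0)$, and $Y'_w=0$ otherwise.

The variance of $Y'_w$ is at most $4\nu(w)G(w)/\beta$. An average of $N$ copies therefore deviates from its mean by at most $\sqrt{\xi\,\nu(w)G(w)}$ in expectation. By Cauchy–Schwarz, these deviations sum to at most $\sqrt\xi$.

An average of copies of $Y''_w$ deviates from its mean by at most $2\,\mathbb EY''_w$ in expectation. Let $\mathbf P$ be the distribution of a trajectory started from $\nu$. By the identity above, $\nu(x_0)\sum_w\mathbb EY''_w$ is the $\mathbf P$-probability of the trajectories $\omega$ that start at $x_0$ and satisfy $\mathbf P(\omega)>2\mathbf P(\bar\omega)$. This is at most
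$$2\sum_\omega\max\big(\mathbf P(\omega)-\mathbf P(\bar\omega),0\big)=\sum_\omega|\mathbf P(\omega)-\mathbf P(\bar\omega)|\le4s\theta.$$
For the last inequality, (6) shows that $\mathbf P$ is within distance $2s\theta$ of the corresponding distribution for $\tilde K$, which is invariant under reversal. Hence $\sum_w\mathbb EY''_w\le8s\theta/\beta\le\xi$. □

**Proof of Theorem 3:** Since $\sqrt\xi=\varepsilon/10$, Lemmas 5 and 6 give both conditions of Definition 1. Exact moves of weight at least $\varepsilon\ge2\beta$ belong to $\mathcal H$ by Theorem 2. By (1) and (5), the defect of a move of $\mathcal H$ is at most $I(\nu)+\|\nu-D\|+\eta$. By Lemmas 2 and 4, this is at most $\varepsilon$. □

### 6.2. Consequences for rewriting systems

In the following statements, the learner is given upper bounds on the parameters and succeeds with probability at least $1-\delta$. Polynomial factors in $n$, $\log|\Sigma|$, $1/\varepsilon$ and $\log(1/\delta)$ are understood.

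**Corollary 1.** *Let $\mathcal R$ be any DSRS, and let $D$ be uniform by length on $L=[e]_{\mathcal R}$. Suppose that derivations to $e$, using the rules in either direction, can be chosen so that each string $x$ occurs in the derivation of a random example with probability at most $\kappa D(x)$. Then $D$ can be learned in time polynomial in $|\mathcal R|$ and $\kappa$.*

*In the same time one obtains a randomized recognizer with the following property. For each length $k$ with $D(\Sigma^k)\ge\varepsilon$, the expected number of misclassified strings of $\Sigma^k$ is at most $\varepsilon\,|L\cap\Sigma^k|$.*

**Proof:** By the example of Section 3, $D$ is $(|\mathcal R|(n+1)^2,\kappa,0)$-routable. Apply Theorem 3 with accuracy $\varepsilon^2/30$.

Fix a length $k$ as in the statement, and let $d_k$ be the probability of each string of $L\cap\Sigma^k$. Then $d_k|L\cap\Sigma^k|\ge\varepsilon$. By Markov's inequality, the expected number of $w\in\Sigma^k$ with $|Z(w)-D(w)|\ge d_k/3$ is at most $(\varepsilon/10)|L\cap\Sigma^k|$.

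On a random example of length $k$, the value of $Z$ therefore lies in $(2d_k/3,4d_k/3)$ with probability at least $9/10$. With high probability, so does its median $z_k$ over the examples of length $k$ in a further polynomial sample. Accept $w\in\Sigma^k$ when $Z(w)>z_k/2$. A mistake implies $|Z(w)-D(w)|\ge d_k/3$. □

The error is measured against the size of the language, as in learning from satisfying assignments (De, Diakonikolas, & Servedio, 2015). The next two corollaries follow from Theorem 3, with Proposition 1 and Theorem 1 respectively.

**Corollary 2.** *Under the assumptions of Proposition 1 with $\xi=\varepsilon^2/100$, the source $D$ can be learned to accuracy $\varepsilon$ in time polynomial in $m$, $\tau$ and $1/D(e)$.*

**Corollary 3.** *Fix a width $d$. The source of a stochastic DSRS of width $d$, with stopping probabilities at least $\mu$, can be learned in time polynomial in $|\Sigma|$, $|\mathcal R|$ and $((n+3)/\mu)^{1+\log_2 n}$. If the number of sites in a string of the language is bounded by a constant, the time is polynomial in $|\Sigma|$, $|\mathcal R|$ and $1/\mu$.*

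## 7. STARS and the Chomsky hierarchy

### 7.1. Languages that are not context-free

*Sweeping systems.* Let $Q$ be an alphabet and $Q'$ a primed copy of it. For each $t$ modulo some integer $N\ge1$, take two more letters $\triangleright_t$ and $\triangleleft_t$, and an operation $\circ_t$ on $Q$ whose table is a Latin square. For all $a,b\in Q$, take the rules
$$\triangleright_t\,a'b'\vdash(a\circ_tb)\,\triangleright_{t-1},\qquad ab\,\triangleleft_t\vdash\triangleleft_{t-1}\,(a\circ_tb)',$$
$$\$\,a\,\triangleleft_t\vdash\$\,\triangleright_{t-1},\qquad\triangleright_t\,a'\pounds\vdash\triangleleft_{t-1}\,\pounds.$$
Let $e=c\,\triangleright_0$ for a fixed $c\in Q$, and let $L=\mathcal L(\mathcal R,e)$. The rules are length-reducing, and neither their left-hand sides nor their right-hand sides overlap. The system is thus hybrid ANo, and it meets the syntactic conditions of Definition 5.

A string of $L$ consists of a string over $Q$, one triangle, and a string over $Q'$. It has exactly one site, which has $|Q|$ expansions. Unless it is $e$, it has exactly one reduction. So $L$ has $|Q|^k$ strings of length $k+2$, and one reduction step maps a uniform string of a given length to a uniform string of the preceding length. If the length is uniform in $\{2,\dots,n\}$, Corollary 1 applies with $\kappa=n$. The whole family is learned in polynomial time, whatever the Latin squares are.

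When $N\ge n$, the rules of index $t$ act only on examples of length $t+2$, and each of these has probability at most $|Q|^{-t}$. For $|Q|\ge2$, any margin based on individual contexts is then exponentially small in $t$.

The shortest strings of $L$ that begin with some $\triangleright_t$ have length $3$. A round trip of the triangle, by expansions, turns $j$ primed letters into $2(2j+1)+1=4j+3$. So the strings of $L$ that begin with some $\triangleright_t$ have exactly the lengths $3\cdot4^i$. This set is not ultimately periodic, so $L$ is not context-free.

Eyraud et al. (2007, Section 6.2) expected that DSRS's could not describe such languages. The case $|Q|=N=1$ gives a counterexample with four rules. Repeated halving is a classical device for Church-Rosser languages with auxiliary symbols (McNaughton, Narendran, & Otto, 1988).

*Rules that preserve length.* Let $L$ be the set of strings with equally many $a$'s, $b$'s and $c$'s. It is $[\lambda]_{\mathcal R}$ for the rule $abc\pounds\vdash\pounds$ together with the rules that exchange two different adjacent letters. This system is not hybrid. Draw a multiple of $3$ uniformly up to $n$, then a uniform string of $L$ of that length.

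To route a string, choose one occurrence of each letter uniformly, slide the three in turn to the right end, and erase them. The result is uniform among the strings of $L$ of its length, and we repeat. A string on the route determines the first string of the same length on the route up to $(n+1)^6$ possibilities, since at most three letters have been displaced. Corollary 1 thus applies with $\kappa=(n+1)^7$.

### 7.2. The role of congestion

The following observation uses the parity distributions of Kearns et al. (1994).

**Proposition 2.** *Suppose that $(m,\kappa,0)$-routable binary sources can be learned to accuracy $1/20$ in time polynomial in $n$, $m$ and $\log\kappa$. Then parity with noise rate $1/4$ can be learned in polynomial time.*

**Proof:** Draw $x$ uniformly from $\{0,1\}^{n-1}$ and append its parity on an unknown set $S$, flipped with probability $1/4$. The probability of the resulting string depends only on its parity on $S\cup\{n\}$. Exchanging two prefixes of equal length and equal parity on this set is therefore an exact move.

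Fix one representative prefix for each length and each parity that occurs. At most $4n$ moves take every string, from left to right, to one of two representatives. One move between whole strings joins these two. Every string has probability at least $2^{-n-1}$, so $\kappa=2^{n+1}$ is a valid congestion.

Comparing $Z(x0)$ with $Z(x1)$ predicts the parity of a uniform $x$ with error at most $1/10$. Comparing the predictions on $x$ and on $x$ with its $i$th bit flipped tells whether $i\in S$, with error at most $1/5$. Majority votes recover $S$. □

## 8. Conclusion and future work

We have shown that the correctness of rewrite rules can be tested from random positive examples, in time polynomial in the congestion of the source. The test never rejects an exact move, and the moves that survive suffice to generate and evaluate the source. No margin between contexts is needed, and the result holds beyond the context-free languages.

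The result has limits. Congestion can be exponential, and the rules must preserve the distribution of contexts, not only the language. The hypothesis is approximate, and it is a weighted set of moves rather than a Church-Rosser system. The degree of our polynomial is large, and we have run no experiments. Two questions seem the most pressing. When can a deterministic Church-Rosser parser be extracted from the surviving moves? Can the test tolerate sources whose rules have a small constant defect?
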